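# Nash Equilibrium Approximation in Subpolynomial Memory for Zero-Sum Games with Public Actions and Independent Hands

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Solvers for poker and Bluff walk a public tree while carrying one number for each private hand. The known bounds on their memory, and on the number of iterations they run in sequence, are powers of the size $N$ of the game. We show that much less suffices. In every two-player zero-sum game with public actions and hands dealt independently at the start, an $\epsilon$-Nash equilibrium can be computed, for fixed $\epsilon$, with $2^{O(\sqrt{\log N\log\log N})}=N^{o(1)}$ bits of working memory. The depth, the number of hands and the structure of the bounded payoffs are unrestricted. The algorithm is deterministic, and its running time is superpolynomial. Assuming that Boolean circuits cannot be evaluated in subpolynomial memory, we prove that this bound is optimal up to the constant in the exponent, even if only one player has a hand. Under the same assumption, correlated deals require $N^{\Omega(1/\log\log N)}$ memory.

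**Categories and Subject Descriptors**

F.2 [**Theory of Computation**]: Analysis of Algorithms and Problem Complexity

**General Terms**

Algorithms, Theory

**Keywords**

Extensive games, public tree, space complexity

## 1. INTRODUCTION

A perfect information game can be solved depth first, and each subtree can be forgotten once its value is known. Private information prevents this, because correct play in a subtree depends on which hands the players bring to it. Counterfactual Regret Minimization (CFR) [19] therefore keeps a table over all information sets and revisits it many times. For a game of size $N$, the table and the worst-case iteration bound are both powers of $N$, and an optimal choice of regularizer does not change this [4].

Johanson *et al.* [10] argued for running fewer and more thorough iterations. Their **Public Chance Sampling (PCS)** algorithm builds on an accelerated best response computation [11] and processes all private hands together in one walk over the public tree. They also identified memory as a main obstacle to solving Texas hold'em. This raises the question of how much the public tree can save in principle: how little memory, and how few sequential steps, does such a game need?

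Earlier answers are far apart. The decomposition method CFR-D [3] recomputes subgames instead of storing them, but it keeps vectors indexed by hands, and there may be $N^{\Omega(1)}$ hands. The general simulation of Williams [18] reduces memory to about the square root of running time, which is still a power of $N$. Polylogarithmic parallel time is possible for matrix games [7] and for certain games with very few alternations between the players [5, 8]. In the other direction, the construction of Feige and Kilian [5] encodes a computation of length $T$ in a game of size $2^{(\log T)^{O(1)}}$ with private messages. We know of no published subpolynomial upper bound for games with many hands and many rounds.

In this paper, we consider two-player zero-sum games with public actions and an initial private deal. For fixed accuracy, we prove three results.

- With independent hands, $2^{O(\sqrt{\log N\log\log N})}$ memory suffices (Theorem 1). The algorithm takes superpolynomial time.
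- This exponent is optimal up to a constant factor, unless circuits can be evaluated in subpolynomial memory (Theorem 2 and Corollary 1).
- Under the same assumption, correlated deals need $N^{\Omega(1/\log\log N)}$ memory (Theorem 3 and Corollary 1).

Both lower bounds also apply to the number of iterations of PCS and similar solvers.

## 2. BACKGROUND

A **game with public actions** is played on a finite **public tree**. Each internal node belongs to one of three **parties**: player 1 (he), player 2 (she), or chance, which moves with fixed probabilities. Before play, a pair of **hands** $(i,j)$ is drawn from a **deal** $\mu$. Each player sees their own hand and every move. At a leaf $z$, player 1 receives $u(z,i,j)\in[-1,1]$ and player 2 receives its negative. The hands are **independent** if $\mu(i,j)=p_iq_j$, and we then call $p$ and $q$ the **ranges**. The input lists the tree, the probabilities and every $u(z,i,j)$ as rational numbers. Its length is $N$.

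A **strategy** gives an action distribution for each of a player's hands at each of that player's nodes. Let $U(\sigma_1,\sigma_2)$ be player 1's expected utility. For profiles $\sigma$ and $\sigma^*$, define

$$G(\sigma,\sigma^*)=U(\sigma_1^*,\sigma_2)-U(\sigma_1,\sigma_2^*).$$

The **gap** of $\sigma$ is $\max_{\sigma^*}G(\sigma,\sigma^*)$. A profile with gap at most $\epsilon$ is an $\epsilon$-Nash equilibrium, and its utility is within $\epsilon$ of the value of the game. We average profiles by averaging each player's reach probabilities [13], which makes $G$ linear in each argument.

For independent hands, let $v(i)$ be the best response value of hand $i$ against $q$ and $\sigma_2$. Define $w(j)$ likewise for player 2, in her own utility. The gap is then $\langle p,v\rangle+\langle q,w\rangle$.

### 2.1 Multiplicative Weights

Fix $\delta\le 1/2$ with $1/\delta$ an integer. To **update** a distribution $r$ with gains $g\in[-1,1]^K$, round $g$ toward zero to multiples $\tilde g$ of $\delta$, multiply each $r(a)$ by $1+\delta\tilde g(a)$, and normalize [1]. Call the result $r'$. Since $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$, every distribution $r^*$ satisfies

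$$\mathrm{KL}(r^*\|r')\le \mathrm{KL}(r^*\|r)-\delta\langle g,r^*-r\rangle+3\delta^2.\tag{1}$$

Summing (1) over at least $\delta^{-2}\ln K$ updates from the uniform distribution shows that the average regret is at most $4\delta$.

### 2.2 Memory and Parallel Time

**Memory** means bits of work space, with read-only input and write-only output. We use three standard facts.

**(F1)** A pipeline, in which each stage reads the previous stage's output, can be run by recomputing intermediate bits on demand. Its memory is the sum of the stages' memories, plus $O(\log L)$ bits for each intermediate output of length $L$.

**(F2)** Iterated sums and products, division, comparison, and the evaluation of all subexpressions of a $(\max,+)$ expression take polylogarithmic parallel time and polynomial work [12, 15]. They therefore take polylogarithmic memory [2]. This covers expected utilities, averages of profiles, and best responses.

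**(F3)** Linear programs and their duals can be solved exactly in polynomial time.

Our lower bounds on memory use the following assumption.

**Hypothesis H.** *For some $\eta>0$, Boolean circuits with $T$ gates cannot be evaluated in $O(T^\eta)$ memory.*

For comparison, Williams [18] achieves $\sqrt T\,(\log T)^{O(1)}$. Since equilibria can be found in polynomial time [13], an unconditional version of our lower bounds would separate P from logarithmic space.

### 2.3 Domains: Poker and Bluff

A round of Bluff has independent hands. In poker, the shared deck introduces a mild dependence, which can be moved into the payoffs. Suppose that the chance probability of every terminal history is at most $\kappa$ times its probability in a reference game with independent hands. Multiply each utility by the ratio of these two probabilities and divide it by $\kappa$. A profile with gap $\epsilon/\kappa$ in the reference game then has gap $\epsilon$ in the original. For heads-up Texas hold'em, dealing with replacement gives $\kappa=52^9/(52\cdot51\cdots44)<2.1$.

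## 3. A LOW-MEMORY SOLVER

Throughout this section the hands are independent. We make the public tree binary by splitting each move into consecutive moves of the same party. Fix an integer $B\ge2$, and let $M=\lceil2\delta^{-2}\ln N\rceil$.

The procedure Solve$(h,p,q)$ returns a profile for the subgame at $h$ with ranges $p$ and $q$. It divides the subgame into a small trunk and subtrees that are $B$ times smaller. By (F1), memory is multiplied at each level by the number of *rounds* of recursive calls that depend on earlier calls. Calls within one round share their space. Running CFR in the trunk gives a bound of $B^{\Omega(1)}$ rounds, and hence a power of $N$ overall.

We avoid this by guessing how often each player takes each trunk action. Given the right guess, the ranges at the bottom of the trunk can be learned in a number of rounds independent of $B$. We try every guess and combine the results without further recursion.

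**Trunks.** Let the subgame have $\ell\ge2$ leaves. An internal node is **heavy** if more than $\ell/B$ leaves lie below it. A **link** is a heavy node with exactly one heavy child, and its other child is an **exit**. Fewer than $2B$ heavy nodes are not links, so the links form at most $2B$ maximal paths, called **chains**.

Chains may be long, so we shorten them. A **segmentation** divides the chains into at most

$$J=\left\lceil 2B\left(6\delta^{-1}\ln(B/\delta)+1\right)\right\rceil$$

segments of consecutive links. In the **contracted game**, each segment is replaced by up to three consecutive nodes, one for each party that owns a link in it. At its node, a party passes or stops. Stopping leads to a **fan**, a node at which that party picks one of its own exits from the segment. The original subtree follows each exit.

In either game, a party's behavior in a segment amounts to a distribution, for each hand, over the first exit it would take or "none". We translate strategies between the games, and define chance's new probabilities, by preserving these distributions. Write $U'$ and $G'$ for $U$ and $G$ in the contracted game.

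The **trunk** consists of the pass-or-stop nodes and the heavy nodes that are not links. Its **frontier** $Z$ is the set of their children outside the trunk, and $D=|Z|=O(J)$. Each frontier node is a fan or a node that is not heavy.

**Fans.** To solve a chance fan with given ranges, call Solve on each child with those ranges. At a fan of player 1, each hand keeps a distribution over the children, initially uniform. For $M$ rounds, call Solve on every child $a$, using player 1's range conditioned on choosing $a$ and player 2's range unchanged. Then update each hand $i$ with the resulting best response values $v_a(i)$. Return the average of the $M$ profiles. Fans of player 2 are symmetric. This step is CFR-D [3] applied to a single node.

**Candidates.** An **advice string** consists of a segmentation, two vectors $\alpha,\beta\in[0,1]^Z$ whose entries are multiples of $\delta/D$, and a word of length at most $M$ over $\{1,2,3,4\}$. The vectors guess the players' probabilities of playing to each frontier node. Let $f_z$ be chance's probability of playing to $z$, and let $\chi_z$ be $f_z$ rounded down to a multiple of $\delta/D$.

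We maintain trial ranges $\hat p_z,\hat q_z$ at each $z\in Z$. Solving $z$ with them gives a profile $\sigma^z$ and best response values $v_z,w_z$.

The trial ranges need not come from any trunk strategy, so we also fit one. Let $x_{iz}$ be the product of player 1's action probabilities on the way to $z$ with hand $i$. Choose his trunk strategy $x$ to attain

$$e_1=\min_x\sum_{z,i}\chi_z\beta_z\left|p_ix_{iz}-\alpha_z\hat p_z(i)\right|.$$

This splits into one linear program of dimension $O(D)$ per hand. Their duals give numbers $g^1_z(i)\in[-1,1]$ such that every trunk strategy $x'$ satisfies

$$\sum_{z,i}\chi_z\beta_z\,g^1_z(i)\left(p_ix'_{iz}-\alpha_z\hat p_z(i)\right)\ge e_1.\tag{2}$$

Define $y$, $e_2$ and $g^3$ symmetrically for player 2, exchanging $\alpha$ and $\beta$. Put $g^2_z=v_z$ and $g^4_z=w_z$. The word says which of these four gains to apply next. Learning a hidden distribution from tests that expose its current approximation is the boosting argument of Trevisan, Tulsiani and Vadhan [17].

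### 3.1 Algorithm

**Algorithm 1** Low-memory solver

```
 1: function Solve(h, p, q):
 2:     if h is a leaf, return the empty profile
 3:     round p, q to distributions with entries in (δ/N)ℤ
 4:     C ← list of Candidate(A) over all advice strings A
 5:     λ ← uniform distribution on C
 6:     repeat ⌈ln|C| / δ²⌉ times
 7:         σ ← λ-average of C
 8:         σ* ← pair of best responses to σ
 9:         update λ with gains −G(·, σ*)/2
10:     return the σ of least gap seen at line 7, with
            probabilities rounded to multiples of δ/N
11:
12: function Candidate(segmentation, α, β, word):
13:     contract the subgame; make all trial ranges uniform
14:     loop
15:         solve each z in Z with its trial ranges
16:         compute x, y, g¹, g², g³, g⁴
17:         if the word is exhausted
18:             return (x, y) followed by the profiles from
                    line 15, translated to the original tree
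19:         k ← next letter of the word
20:         update player 1's trial ranges with gᵏ if k ≤ 2,
                and player 2's otherwise
```

### 3.2 Theoretical Analysis

The analysis shows that every profile $\sigma^*$ is answered well by some candidate. All proofs appear in the appendix.

LEMMA 1. *For every $\sigma^*$ there is a segmentation such that $|G(\sigma,\sigma^*)-G'(\sigma,\sigma^*)|\le28\delta$ for all $\sigma$.*

LEMMA 2. *If every call on a child of a fan returns gap at most $\gamma$, then the fan is solved with gap at most $\gamma+4\delta$.*

LEMMA 3. *Suppose that line 15 always returns gaps of at most $\gamma$. For every $\sigma^*$ and every segmentation, some $\alpha$, $\beta$ and word yield a candidate $\sigma$ with $G'(\sigma,\sigma^*)\le\gamma+22\delta$.*

THEOREM 1. *Given a two-player zero-sum game with public actions and independent hands, and $\epsilon\in[1/N,1]$, a profile with gap at most $\epsilon$ can be computed deterministically in memory*

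$$2^{O\left(\sqrt{\log N\cdot\log\left((\log N)/\epsilon\right)}\right)}.$$

*For any fixed $\epsilon,\eta>0$, such a profile can also be computed in parallel time $O(N^\eta)$ with total work $2^{(\log N)^{O(1)}}$.*

The memory bound is $N^{o(1)}$ whenever $\epsilon=N^{-o(1)}$. It can thus be far smaller than the space needed to store a single range.

## 4. LOWER BOUNDS

We now encode circuit evaluation in small games. The two reductions are unconditional.

THEOREM 2. *Fix $\epsilon\in(0,1)$. Using $(\log T)^{O(1)}$ memory, a circuit with $T$ gates and fixed inputs can be converted into a game with public actions in which only player 1 has private information and*

$$\log N=O(\log^2T/\log\log T).$$

*The value is above $\epsilon$ if the circuit outputs 1 and below $-\epsilon$ otherwise.*

THEOREM 3. *If both players may have hands and the deal may be correlated, the same holds with $\log N=O(\log T\log\log T)$.*

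COROLLARY 1. *Assume H and fix $\epsilon\in(0,1)$. For some $a>0$, no deterministic algorithm approximates the value within $\epsilon$, or finds a profile with gap at most $\epsilon$, in memory*

- *$O\big(2^{a\sqrt{\log N\log\log N}}\big)$ for all games with independent hands, or*
- *$O\big(N^{a/\log\log N}\big)$ for all games with arbitrary deals.*

*The same bounds apply to the iteration count of any deterministic solver with polynomial-size state whose initialization, individual iterations and output each take polylogarithmic memory.*

The hard games have no public chance events, so PCS with polynomially bounded precision is such a solver on them.

As in the work of Feige and Kilian [5], the players search a computation for the point at which they begin to disagree. We must carry out this search with public moves and very few bits.

**Statements.** Number the gates $1,\dots,T$, padding at the front so that $T=2^m$. Each gate is a constant or the NAND of two earlier gates. Let $X\in\{0,1\}^T$ list the gate values, and let $X^t$ be $X$ with all entries after position $t$ set to zero. Fix a field $\mathbb F$ of constant prime order $Q>256$.

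A **statement** of **level** $t$ asserts that $\langle\phi,X^t\rangle=a$, for some $\phi\in\mathbb F^T$ and $a\in\mathbb F$. Player 1 starts out committed to the **initial statement** $X_T=1$, which has level $T$.

His other statements use a hash function. Put a vector at the leaves of a complete binary tree of height $m$, and put zero at every internal node. A **seed** $s$ is a list of $4m$ pairs $(a_\tau,b_\tau)\in\mathbb F^2$. At step $\tau$, every internal node whose height has the parity of $\tau$ adds to itself $a_\tau$ times its left child and $b_\tau$ times its right child. Such a node and its children form a **triple** of that step, and the triples of a step are disjoint. The hash $H_s$ is the final value at the root. It is a linear form in the leaves.

Player 1's hand consists of independent uniform seeds and **pads** in $\mathbb F$. He states that $H_s(X^t)=a$ by announcing $a$ plus a designated unused pad. Every seed carries the true statement of level 0 by convention, regardless of any announcement. A seed is either **known** to player 2, together with its pads, or **secret**.

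When player 1 must report part of his hand, he may say anything, but a false report loses the game. Failing that, an illegal choice by player 2 loses the game. Thus the available actions never depend on the hands. The winner receives $+1$.

**The challenge.** Both games end with player 2 naming two statements. The **target**, $\langle\phi,X^{t'}\rangle=a$, must be the initial statement or have a known seed. The **reference** must have a secret seed and a level $t\ge t'-1$. Play continues in three phases.

1. For $m$ rounds, player 1 splits the current claimed sum into claims for its two halves, and player 2 picks a half. This leaves a claimed value for one term $\phi_gX^{t'}_g$.
2. If $g>t'$ or gate $g$ is a constant, player 1 wins exactly when this claim is correct. Otherwise he gives values for the two inputs of $g$, and loses if they do not imply his claim. Player 2 picks one input $g'$ and claims the opposite value. Note that $g'\le t$.
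3. A token carrying her claim is placed at leaf $g'$ in the computation of $H_s(X^t)$, where $s$ is the reference seed. At each step $\tau$ at which the token lies in a triple, she claims values for the other two nodes of the triple. He then reports $(a_\tau,b_\tau)$, and the claim at the parent is updated by the hash rule. He moves the token to any node of the triple, where it takes that node's claim. He wins exactly when the token finishes at the root with a claim different from the value in the reference.

LEMMA 4. *(a) If the target is false and the reference is true, player 2 can always win the challenge. (b) If both are true and the reference seed is uniform given player 2's information, player 1 can win with probability at least $1-4Q^{-1/4}$.*

The hash plays the role of a small-bias generator [16], and phase 3 is a variant of the sum-check protocol [14]. Letting the token fall back and climb again allows a field of constant size, so the three phases take only $O(m)$ bits.

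**The game with one informed player.** Choose a power of two $b=\Theta(\log T)$, and pad the circuit so that $T=b^k$. Split the interval $(0,T]$ recursively into $b$ equal parts. The **checkpoints** of an interval in this tree are its endpoints and those of its children. Let $c$ be a constant.

There are $4k$ rounds. In each, player 2 names an interval, and player 1 makes a statement at every checkpoint for each of $c$ fresh seeds. She then picks one of these seeds to remain secret, and he reports the others with their pads. A challenge follows the last round.

**The game with a correlated deal.** Fresh seeds account for much of the size of the first game, and correlation lets us reuse them. Player 1 receives $c=\Theta(\log m)$ seeds, with $c$ even, and $m$ pads for each. Player 2 receives a uniformly random set $K$ of $c/2$ indices, together with those seeds and their pads. Player 1 does not see $K$.

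The current interval starts as $(0,T]$. In each round, player 1 makes a statement at its midpoint for every seed. Player 2 then moves to the lower half, moves to the upper half, or challenges. After $m$ rounds she must challenge.

## 5. CONCLUSION

Public actions and independent hands make approximate equilibria computable in subpolynomial memory. Under Hypothesis H, the logarithm of the memory required for fixed accuracy is $\Theta(\sqrt{\log N\log\log N})$, and correlated deals require much more. Our algorithm enumerates all advice strings and is not a practical replacement for PCS. It remains open whether subpolynomial memory can be combined with polynomial time, and whether correlated deals require $N^{\Omega(1)}$ memory at fixed accuracy.

## APPENDIX

**Proof of Lemma 1.** Define a party's *frequency* at a node as the product of its action probabilities on the way there, averaged over its range if it is a player. By independence, the probability of reaching a node is the product of the three frequencies.

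For each of the three frequencies $F$ under $\sigma^*$, consider the integer

$$\left\lfloor\log_{1-\delta}\max\{F,\delta/B\}\right\rfloor.$$

Along a chain it is monotone and changes at most $\delta^{-1}\ln(B/\delta)$ times. Make each link across which one of the three integers changes a segment by itself. The remaining links form maximal *runs*, which are the other segments. There are at most $J$ segments. In a run, each party either has frequency below $2\delta/B$ at the start, or picks an exit with conditional probability at most $\delta$.

Couple the plays of $(\sigma_1^*,\sigma_2)$ in the two games by using the same hands, first exits and other actions. The plays end at the same leaf unless two parties pick an exit in the same reached segment, which must be a run.

Call a run *rare* if player 1 or chance has frequency below $2\delta/B$ at its start. By considering the first rare run of each chain, we see that play reaches a rare run with probability at most $4\delta$.

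Given that any other run is reached, the parties pick exits independently, with probabilities $a_1,a_2,a_c$, where $a_1,a_c\le\delta$. At least two do so with probability at most

$$a_1a_2+a_1a_c+a_2a_c\le3\delta\max\{a_1,a_2,a_c\}.$$

This is at most $3\delta$ times the conditional probability that play leaves the heavy nodes in this run. Play leaves them only once, so these runs contribute at most $3\delta$ in total.

The plays thus differ with probability at most $7\delta$, and the utilities differ by at most $14\delta$. The same argument applies to $(\sigma_1,\sigma_2^*)$. □

**Proof of Lemma 2.** At a chance fan, the gap is an average of the children's gaps. Consider a fan of player 1 with ranges $p,q$. In round $t$, let $\alpha^t_a$ be the probability of child $a$, and let $p^t_a$ be the conditional range.

Against player 2's average strategy, hand $i$ earns at most $\max_a\frac1M\sum_tv_a^t(i)$. By the regret bound, player 1's best response value is at most

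$$\frac1M\sum_{t,a}\alpha_a^t\langle p_a^t,v_a^t\rangle+4\delta.$$

Player 2's best response value is at most $\frac1M\sum_{t,a}\alpha^t_a\langle q,w^t_a\rangle$. Add the two bounds and use $\langle p_a^t,v_a^t\rangle+\langle q,w_a^t\rangle\le\gamma$. □

**Proof of Lemma 3.** Let $x^*,y^*$ be the trunk strategies of $\sigma^*$. Put

$$\alpha_z^*=\sum_ip_ix^*_{iz},\qquad p_z^*(i)=p_ix^*_{iz}/\alpha_z^*,$$

taking $p_z^*$ uniform if $\alpha_z^*=0$. Define $\beta_z^*$ and $q_z^*$ similarly. Obtain $\alpha,\beta$ by rounding $\alpha^*,\beta^*$ down to multiples of $\delta/D$, and let $\pi_z=\chi_z\alpha_z\beta_z$. Then $\sum_z\pi_z\le\sum_zf_z\alpha_z^*\beta_z^*=1$.

At each pass through line 16, define

$$\Delta_k=\begin{cases}\sum_z\pi_z\langle g_z^k,p_z^*-\hat p_z\rangle&k=1,2,\\ \sum_z\pi_z\langle g_z^k,q_z^*-\hat q_z\rangle&k=3,4.\end{cases}$$

Build the word by appending any $k$ with $\Delta_k>4\delta$, and stop when there is none. The potential

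$$\sum_z\pi_z\left(\mathrm{KL}(p_z^*\|\hat p_z)+\mathrm{KL}(q_z^*\|\hat q_z)\right)$$

is nonnegative and starts at no more than $2\ln N$. By (1), each letter lowers it by more than $\delta^2$. The word therefore has length at most $M$.

At the end, every $\Delta_k\le4\delta$. Apply (2) to $x^*$, write $p_ix^*_{iz}=\alpha^*_zp_z^*(i)$, and replace $\alpha_z^*$ by $\alpha_z$ at a total cost of at most $\delta$. This gives $e_1\le\Delta_1+\delta\le5\delta$. Likewise $e_2\le5\delta$.

Let $u_z(i,j)\in[-1,1]$ be the expected utility below $z$ when $\sigma_1^*$ meets $\sigma_2^z$. Then

$$\begin{aligned}
U'(\sigma_1^*,\sigma_2)&=\sum_zf_z\alpha_z^*\sum_{i,j}p_z^*(i)\,q_jy_{jz}\,u_z(i,j)\\
&\le\sum_z\chi_z\alpha_z\sum_{i,j}p_z^*(i)\,q_jy_{jz}\,u_z(i,j)+2\delta\\
&\le\sum_z\pi_z\sum_{i,j}p_z^*(i)\,\hat q_z(j)\,u_z(i,j)+2\delta+e_2\\
&\le\sum_z\pi_z\langle p_z^*,v_z\rangle+7\delta\\
&\le\sum_z\pi_z\langle\hat p_z,v_z\rangle+11\delta.
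\end{aligned}$$

The inequalities use, in order, the rounding, the definition of $e_2$, the definition of $v_z$, and $\Delta_2\le4\delta$. Symmetrically,

$$-U'(\sigma_1,\sigma_2^*)\le\sum_z\pi_z\langle\hat q_z,w_z\rangle+11\delta.$$

Add the two bounds and use $\langle\hat p_z,v_z\rangle+\langle\hat q_z,w_z\rangle\le\gamma$. □

**Proof of Theorem 1.** Let $k=\lceil\log N/\log B\rceil$ and $\delta=1/\lceil70k/\epsilon\rceil$.

*Accuracy.* We show by induction that Solve returns gap at most $70l\delta$ on subgames with at most $B^l$ leaves. Leaves have gap zero. For $l\ge1$, every recursive call is on a subgame with at most $B^{l-1}$ leaves, and so returns gap at most $\gamma=70(l-1)\delta$.

Work first with the rounded ranges. By Lemmas 1–3, every $\sigma^*$ has a candidate $\sigma$ with $G(\sigma,\sigma^*)\le\gamma+54\delta$. Let $\bar\sigma^*$ be the average of the best responses computed at line 8. By the regret bound, the average gap at line 7 is at most

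$$\min_{\sigma\in C}G(\sigma,\bar\sigma^*)+8\delta\le\gamma+62\delta.$$

Line 3 moves each range by at most $\delta$ in $\ell_1$ norm, which changes any gap by at most $4\delta$. A play has at most $N$ moves, so rounding one player's strategy at line 10 alters the play with probability at most $\delta$. This adds at most another $4\delta$ and completes the induction.

*Memory.* Let $W$ be a sufficiently large fixed polynomial in $B$, $\log N$ and $1/\delta$. An advice string has $O(J\log(NJ/\delta)+M)$ bits. Hence $\log|C|$, the number of repetitions at line 6, and the logarithm of the length of every intermediate output are polynomial in these three parameters.

Each entry of a trial range is a product of at most $M$ integers of size $O(\delta^{-2})$, divided by a sum of at most $N$ such products. Each per-hand linear program therefore has encoding length polynomial in the same parameters. By (F3), it is solved within $W$ time and memory, and different hands reuse this space. By (F2), every other nonrecursive stage also fits in memory $W$.

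Let $S_l$ bound the memory used on subgames with at most $B^l$ leaves. One candidate executes line 15 at most $M+1$ times, and each execution needs at most $M$ rounds of recursive calls. Calls in the same round do not read one another's output, so they reuse the same space. Different candidates also reuse the same space. By (F1), line 4 takes memory $O(M^2)(S_{l-1}+W)$.

Lines 5–10 form a pipeline of at most $W$ further stages. Each stage copies the list $C$ forward and makes no recursive call. Thus

$$S_l\le O(M^2)(S_{l-1}+W)+O(W^2),$$

and so $S_k\le M^{O(k)}W^2$.

Put $\Lambda=\log((\log N)/\epsilon)$. Since $k=O(\log N)$, we have $\log M=O(\Lambda)$ and $\log W=O(\log B+\Lambda)$. Therefore

$$\log S_k=O\left(\frac{\Lambda\log N}{\log B}+\log B+\Lambda\right).\tag{3}$$

Choose $\log B=\lceil\sqrt{\Lambda\log N}\,\rceil$. Since $\Lambda=O(\log N)$, the memory bound follows.

*Parallel time.* Now store intermediate outputs, and run all candidates, all per-hand programs and all calls within a round in parallel. Parallel time obeys the same recurrence as $S_l$, and the total work is $2^{O(kW)}$. For fixed $\epsilon$, take $B=\lceil(\log N)^K\rceil$ with $K$ constant. The work is then $2^{(\log N)^{O(1)}}$, and by (3) the time is $N^{O(1/K)}(\log N)^{O(K)}$. Choose $K$ large enough. □

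**Proof of Lemma 4.** (a) In phase 1, player 2 always picks a half with a false claim. In phase 2, player 1 then either loses or gives a false input value, which she contradicts. In phase 3 she makes only true claims. Unless he misreports the seed and loses, the token's claim stays true, so at the root it agrees with the reference.

(b) Player 1 answers truthfully in phases 1 and 2, which reveals nothing about the reference seed. If phase 3 is reached, the token starts with a false claim.

At a step involving a triple, let $(d_0,d_1,d_2)\ne0$ be the errors in the claims for the parent and its two children. The parent's new error is $d_0+a_\tau d_1+b_\tau d_2$. Call the step a *miss* if this is zero. Conditional on the past, a miss has probability at most $1/Q$. After a miss, some child has nonzero error, and he moves the token there. Otherwise he moves it to the parent. The token's claim is thus always false, so he wins if it ends at the root.

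Count steps at which the token lies in no triple as non-misses. A miss lowers the token by at most one, and a non-miss never lowers it. Initially, and after any non-miss, the token is at the root or is a child in a triple of the next step. In the latter case, a non-miss at that step raises it by one.

Suppose that the token does not end at the root. Consider the final $n$ steps since it was last there, or all $n=4m$ steps if it never was. If these steps contain $f$ misses, its height changes over them by at least $n-3f$. The change is negative in the first case and less than $m=n/4$ in the second. Either way, $f>n/4$. A union bound over $n$ and the posit of the misses bounds the probability by

$$\sum_{n\ge1}2^nQ^{-n/4}\le4Q^{-1/4}.\qquad\square$$

**Proof of Theorem 2.** Each round uses $O(m)$ bits of hand and of public moves, and so does the challenge. Since $k=O(m/\log m)$, we get $\log N=O(m^2/\log m)$. A coefficient of $H_s$ can be computed by tracking only the $m$ ancestors of one leaf. Each utility needs one such coefficient and a constant number of gate descriptions, so the game can be written out in $m^{O(1)}$ memory.

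If $X_T=1$, player 1 makes only true statements. The pads keep every secret seed uniform given player 2's information. By Lemma 4(b), the value is at least $1-8Q^{-1/4}$.

If $X_T=0$, player 2 uses a search with backtracking, adapted from noisy binary search [6]. She picks each secret seed uniformly. We may assume that player 1 reports truthfully, since he loses otherwise. Let $t^*\ge1$ be the lowest level of a false statement that is initial or has a known seed.

She starts at $(0,T]$. After a round at $(l,r]$, she updates $t^*$. If $t^*\le l$, she *retreats* to the parent interval. Otherwise she *advances* to the child containing $t^*$, or stays put if $r=l+1$, which also counts as an advance. The inequality $t^*\le r$ is always preserved. The *anchor* of an advance is the left endpoint of the new interval. It is a checkpoint of that round and lies below the current $t^*$.

Let $\bar t$ be the final value of $t^*$, and call an advance *useful* if its anchor is at least $\bar t-1$. There are at least $2k$ advances, since every retreat undoes one. An advance that is not useful enters an interval of length at least two that contains $\bar t$. There are at most $k$ such intervals, and she never retreats from one. So at least $k$ advances are useful.

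Call an advance *bad* if the secret statement at its anchor is false. In a bad round, the secret seed has a false statement at a strictly lower level than any other seed of that round does. At most one seed has this property, and it is determined before she chooses. Each round is thus bad with probability at most $1/c$, and the expected number of bad rounds is at most $4k/c$.

She targets a false statement of level $\bar t$. Her reference is the secret statement at the anchor of a uniformly random useful advance. It is false with probability at most $4/c$, so by Lemma 4(a) the value is at most $-1+8/c$. Choose $Q$ and $c$ large enough in terms of $\epsilon$. □

**Proof of Theorem 3.** The hands and public moves take $O(cm)=O(m\log m)$ bits. The memory of the reduction and the case $X_T=1$ are as in Theorem 2.

Suppose that $X_T=0$, and fix a small constant $\theta>0$. In each round, let $L$ be the set of indices whose statements are false. Player 2 can determine $L\cap K$. She moves to the upper half if $L\cap K$ is empty, moves to the lower half if $|L\cap K|\ge\theta c$, and challenges otherwise.

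Fix player 1's hand and randomness, which are independent of $K$. His statements are then determined by her earlier moves. Consider an ideal run of $m$ rounds that moves to the lower half exactly when $|L|\ge\theta c$. Its sets $L$ do not depend on $K$. We claim that, with high probability, each of them satisfies both of the following:

1. If $|L|\ge\theta c$, then $L\cap K\ne\emptyset$.
2. If $|L|\ge4\theta c$, then $|L\cap K|\ge\theta c$.

For one set, the first fails with probability at most $2^{-\theta c}$. The second fails with probability at most $e^{-4\theta^2c}$, by Hoeffding's inequality for sampling without replacement [9]. For a suitable $c=\Theta(\log m)$, both hold in all $m$ rounds with probability at least $1-\theta$. Condition on this event. By property 1, the real play follows the ideal run until she challenges.

If she challenges because $0<|L\cap K|<\theta c$, she has a false target in the current round. By property 2, fewer than $4\theta c$ statements of that round are false.

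Otherwise the search ends at an interval $(l,l+1]$. She has a false target of level $l+1$, either from the round that set this endpoint or from the initial statement. By property 1, fewer than $\theta c$ statements of level $l$ are false. For $l=0$, none are.

In both cases, she takes as her reference a uniformly random one of the $c/2$ secret statements at the level just identified. It is false with probability at most $8\theta$. By Lemma 4(a), the value is at most $-1+18\theta$, which is below $-\epsilon$ for small enough $\theta$. □

**Proof of Corollary 1.** By (F2), a profile with gap at most $\epsilon$ yields an estimate of the value within $\epsilon$ using polylogarithmic extra memory. On the games of Theorems 2 and 3, the sign of this estimate determines the circuit's output.

The games of Theorem 2 have independent hands and satisfy $\sqrt{\log N\log\log N}=O(\log T)$. Those of Theorem 3 satisfy $\log N/\log\log N=O(\log T)$. By (F1), either supposed algorithm would evaluate circuits in memory $T^{O(a)}+(\log T)^{O(1)}$, contradicting H for small $a$.

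Finally, by (F1), a solver of the stated kind that runs for $I$ iterations can be simulated in $I(\log N)^{O(1)}$ memory. The same contradiction follows. □
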